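\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathpazo}
\usepackage{hyperref}

\DeclareMathOperator{\Ldim}{Ldim}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\SC}{SC}
\DeclareMathOperator{\Cd}{C}
\DeclareMathOperator{\LC}{LC}
\newcommand{\mc}{\mathcal}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\title{Query Learning by Counting Leaves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Chase and Freitag showed that a family of concept classes can be learned with polynomially many equivalence and membership queries exactly when its Littlestone and consistency dimensions are polynomially bounded, and that one algorithm succeeds in every such case. We give a short, self-contained proof with the same constants. The step which previously rested on a simulation theorem of Auer and Long is replaced by a count of leaves in a binary tree, and the upper bounds with and without membership queries come from a single induction. Counting leaves also gives a short proof of a later bound of Hanneke, Livni and Moran.
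\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a nonempty set, finite or infinite, and let $\emptyset\neq\mc C\subseteq\mc H\subseteq\mc P(X)$. Members of $\mc C$ are \emph{concepts} and members of $\mc H$ are \emph{hypotheses}; we identify each set with its characteristic function. In Angluin's model \cite{Ang}, a teacher holds a target $A\in\mc C$, which a learner must find. In an \emph{equivalence query} (EQ) the learner names some $H\in\mc H$. If $H=A$ the learner has finished, and otherwise the teacher reveals a point of its choice at which $H$ and $A$ differ. In a \emph{membership query} (MQ) the learner names some $x\in X$ and is told $A(x)$. We write $\LC^{EQ}(\mc C,\mc H)$ and $\LC^{EQ+MQ}(\mc C,\mc H)$ for the total number of queries needed in the worst case when only the first kind, or both kinds, are allowed.

The main result of Chase and Freitag \cite{CF} describes these numbers in terms of the Littlestone dimension $d$ of $\mc C$ and the consistency dimension $c$ of $\mc C$ with respect to $\mc H$. With $k=\max\{c,2\}$, the bounds are
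\begin{gather}
\max\Bigl\{c,\ 1+d\log_2\tfrac43\Bigr\}\ \le\ \LC^{EQ+MQ}(\mc C,\mc H)\ \le\ (k-1)d+1, \label{main1}\\
\LC^{EQ}(\mc C,\mc H)\ \le\ k^d. \label{main2}
\end{gather}
They determine which classes are learnable in either model, and which families are learnable with polynomially many queries when membership queries are allowed \cite[Theorems 2.6, 2.8, 2.24 and 2.26]{CF}. In section \ref{char} we prove all of this from the definitions.

The deepest ingredient is the lower bound in terms of $d$. It is difficult because a single membership query can cut the Littlestone dimension roughly in half, whatever the answer. Chase and Freitag obtain it by quoting a theorem of Auer and Long \cite{AL}, which answered a question of Maass and Tur\'an. That theorem turns an EQ+MQ learner into an EQ learner with unrestricted hypotheses. The new learner runs a weighted population of copies of the old one, splits a copy at each membership query, and submits weighted majority votes. It is analyzed by comparing the total weight with the weight of a correctly informed copy. Littlestone's lower bound \cite{Lit} is then applied to the new learner.

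Our proof constructs no second learner and uses neither theorem. Lemma \ref{leaves} says that a class learnable in $q$ queries reaches at most $2^{q-1}(3/2)^h$ of the $2^h$ leaves of a tree of height $h$. The induction takes one line for each kind of query, and it gives the constant $\log_2\frac43$, which is best possible \cite{AL}. The quantity being counted is Bhaskar's thicket shatter function \cite{Bha}, and the step for equivalence queries is the usual Sauer--Shelah recursion. Related counts were used in \cite{GGKM} to bound the Littlestone dimension of combinations of classes. What we add is the observation that this induction can be run directly on a query algorithm.

For the upper bounds, the ideas are those of \cite{CF}: Littlestone's choice of hypothesis \cite{Lit} is combined with the certificate method of Hellerstein, Pillaipakkamnatt, Raghavan and Wilkins \cite{HPRW} and Heged\"us \cite{Heg}. Here we only shorten the argument. Where \cite{CF} has two inductions with three cases each, we use one induction with two cases. The search for a point at which both answers lower the dimension is dropped, and small values of $c$ need no separate discussion.

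In section \ref{strong}, which is not needed for the main result, we count leaves again to recover the bound of Hanneke, Livni and Moran \cite{HLM} in terms of strong consistency dimension. We do not treat the independent results of \cite{CF} on compression schemes and random counterexamples; for a short proof of the latter, see \cite{BLMMN}.

\section{A characterization of learnability by queries}\label{char}

The classes $\mc C$ and $\mc H$ are fixed, and $\mc V$ always denotes a subclass of $\mc C$. The \emph{halves} of $\mc V$ at $x\in X$ are the classes $\mc V^{(x,j)}=\{A\in\mc V \mid A(x)=j\}$ for $j=0,1$. Given $B\subseteq X$, we also write them as
\[
\mc V^+(x,B)=\{A\in\mc V\mid A(x)=B(x)\},\qquad
\mc V^-(x,B)=\mc V\setminus\mc V^+(x,B).
\]

\begin{defn}
$\mc V$ is \emph{$q$-learnable} if some deterministic strategy, using membership queries and equivalence queries from $\mc H$, submits the target within $q$ queries in total, for every target in $\mc V$ and every choice of counterexamples. The least such $q$ is $\LC^{EQ+MQ}(\mc V,\mc H)$. Forbidding membership queries gives $\LC^{EQ}(\mc V,\mc H)$. Either number is $\infty$ if there is no such $q$.
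\end{defn}

The empty class is the only $0$-learnable class, and subclasses of $q$-learnable classes are $q$-learnable.

\begin{defn}
A \emph{tree of height $h$} is a complete binary tree with $2^h$ leaves whose internal nodes are labeled by elements of $X$. A set $A$ \emph{reaches} the leaf found by starting at the root and moving to child number $A(x)$ at each node labeled $x$. A class reaches the leaves that its members reach. The \emph{Littlestone dimension} $\Ldim(\mc V)$ is the supremum of the heights of trees in which $\mc V$ reaches every leaf, with $\Ldim(\emptyset)=-1$.
\end{defn}

\begin{defn}[\cite{BCGS,CF}]
The \emph{consistency dimension} $\Cd(\mc C,\mc H)$ is the least $c\ge1$ with the following property: for every $B\subseteq X$ outside $\mc H$ there are points $x_1,\dots,x_c$, not necessarily distinct, such that each concept differs from $B$ at some $x_i$. It is $\infty$ if there is no such $c$.
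\end{defn}

\subsection{Upper bounds from Littlestone and consistency dimension}

\begin{thm}[{\cite[Theorems 2.6 and 2.24]{CF}}]\label{upper}
Let $d=\Ldim(\mc C)$ and $c=\Cd(\mc C,\mc H)$ be finite, and let $k=\max\{c,2\}$. Then
\[
\LC^{EQ+MQ}(\mc C,\mc H)\le(k-1)d+1\qquad\text{and}\qquad \LC^{EQ}(\mc C,\mc H)\le k^d.
\]
\end{thm}

\begin{proof}
We show by induction on $n$ that the bounds $(k-1)n+1$ and $k^n$ hold for every $\mc V$ with $\Ldim(\mc V)\le n$. If $n=0$, then $\mc V$ has at most one member, and one query suffices.

Let $n\ge1$. At each $x$, some half of $\mc V$ has dimension less than $n$, or else joining two trees of height $n$ under the root $x$ would give $\Ldim(\mc V)>n$. So we can choose $B\subseteq X$ with
\[
\Ldim\bigl(\mc V^-(x,B)\bigr)<n\qquad\text{for all }x\in X.
\]
The induction hypothesis applies as soon as we know a point at which the target differs from $B$.

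If $B\in\mc H$, submit it. We either finish or receive such a point. Both bounds allow this extra query, since $k\ge2$.

If $B\notin\mc H$, take $x_1,\dots,x_k$ such that each concept differs from $B$ at some $x_i$. Membership queries at $x_1,\dots,x_{k-1}$ locate such a point for the target, since if none of them is one, then $x_k$ is. This adds $k-1$ queries. Without membership queries, run the strategies for the $k$ classes $\mc V^-(x_i,B)$ in turn, abandoning each after $k^{n-1}$ queries or when the answers rule out its class. One of these classes contains the target, so $k^n$ queries suffice.
\end{proof}

\subsection{Lower bounds from counting leaves}

Suppose $\mc V$ is nonempty and $q$-learnable, so that $q\ge1$. According to the kind of query that the strategy makes first, one of the following holds.
\begin{description}
\item[(M)] For some $x\in X$, both halves of $\mc V$ at $x$ are $(q-1)$-learnable.
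\item[(E)] For some $H\in\mc H$ and every $x\in X$, the class $\mc V^-(x,H)$ is $(q-1)$-learnable.
\end{description}
Indeed, the rest of the strategy must learn every target for which a given first answer is legal, and $x$ is a legal counterexample to $H$ for every target in $\mc V^-(x,H)$.

\begin{lem}\label{leaves}
In any tree of height $h$, a $q$-learnable class $\mc V$ reaches at most $f(q,h)=2^{q-1}(3/2)^h$ leaves.
\end{lem}

\begin{proof}
We use induction on $q+h$. We may assume that $\mc V$ is nonempty, so $q\ge1$. We may also assume that $h\ge1$, since $f(q,0)\ge1$.

In case (M), $\mc V$ is the union of two $(q-1)$-learnable classes, so the number of leaves it reaches is at most
\[
2f(q-1,h)=f(q,h).
\]

In case (E), let $x$ be the label of the root. The halves $\mc V^-(x,H)$ and $\mc V^+(x,H)$ each pass into one subtree of height $h-1$. The first is $(q-1)$-learnable and the second is $q$-learnable, so the number of leaves reached is at most
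\[
f(q-1,h-1)+f(q,h-1)=f(q,h).\qedhere
\]
\end{proof}

This gives the lower bound in terms of $d$. The lower bound in terms of $c$ is the standard adversary argument; compare \cite{HPRW} and \cite[Proposition 2.25]{CF}.

\begin{prop}\label{lower}
If $\mc C$ is $q$-learnable, then
\[
q\ge1+\Ldim(\mc C)\log_2\tfrac43\qquad\text{and}\qquad q\ge\Cd(\mc C,\mc H).
\]
\end{prop}

\begin{proof}
If $\mc C$ reaches every leaf of a tree of height $h$, then $2^h\le2^{q-1}(3/2)^h$ by Lemma \ref{leaves}. That is, $q\ge1+h\log_2\frac43$.

For the second bound, let $B\notin\mc H$. For every nonempty $p$-learnable $\mc V$ there is an $x$ such that $\mc V^+(x,B)$ is $(p-1)$-learnable: in case (M) take the given point, and in case (E) take any point with $H(x)\ne B(x)$. Starting from $\mc C$, at most $q$ such steps lead to the empty class. Each concept therefore differs from $B$ at one of the points chosen.
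\end{proof}

\subsection{Efficient learning}

We have now proved \eqref{main1} and \eqref{main2}, and the characterizations follow.

\begin{thm}[{\cite[Theorem 2.26]{CF}}]\label{poly}
For a sequence $(\mc C_n,\mc H_n)_{n\in\mathbb N}$ of concept and hypothesis classes, the following conditions are equivalent.
\begin{description}
\item[(i)] $\LC^{EQ+MQ}(\mc C_n,\mc H_n)$ grows at most polynomially in $n$.
\item[(ii)] $\Ldim(\mc C_n)$ and $\Cd(\mc C_n,\mc H_n)$ grow at most polynomially in $n$.
\item[(iii)] The EQ+MQ algorithm of Theorem \ref{upper} learns $\mc C_n$ with hypotheses from $\mc H_n$ in a number of queries polynomial in $n$.
\end{description}
\end{thm}

\begin{proof}
Proposition \ref{lower} gives (i) $\Rightarrow$ (ii), Theorem \ref{upper} gives (ii) $\Rightarrow$ (iii), and (iii) $\Rightarrow$ (i) is immediate.
\end{proof}

The algorithm of \cite{CF} has one more step than ours: when both halves at some point have smaller dimension, it makes a membership query there. That step lowers the dimension at a cost of $1\le k-1$ queries, so the same count applies, and Theorem \ref{poly} holds for their algorithm as well.

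\begin{cor}[{\cite[Theorem 2.8 and Corollary 2.27]{CF}}]
Each of $\LC^{EQ}(\mc C,\mc H)$ and $\LC^{EQ+MQ}(\mc C,\mc H)$ is finite if and only if $\Ldim(\mc C)$ and $\Cd(\mc C,\mc H)$ are both finite.
\end{cor}

\begin{proof}
Combine Theorem \ref{upper} and Proposition \ref{lower} with the inequality $\LC^{EQ+MQ}\le\LC^{EQ}$.
\end{proof}

\section{Strong consistency dimension and EQ-learning}\label{strong}

Call a partial function $A$ from $X$ to $\{0,1\}$ \emph{$s$-consistent} if, on any set of at most $s$ points of its domain, it agrees with some concept. The \emph{strong consistency dimension} $\SC(\mc C,\mc H)$ is the least $s\ge1$ such that every $s$-consistent partial function extends to a hypothesis.

For finite $\mc C$, Balc\'azar, Castro, Guijarro and Simon \cite{BCGS} showed that about $s\ln|\mc C|$ equivalence queries suffice. Chase and Freitag asked for a good bound in terms of $s$ and $d$. Hanneke, Livni and Moran \cite{HLM} obtained $O(ds\log s)$ for $s\ge2$ and $d\ge1$, with an algorithm that maintains a weighted family of subclasses. We show that the argument of \cite{BCGS} already gives this bound if one counts leaves in place of concepts.

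Let $\rho_{\mc V}(h)$ be the largest number of leaves that $\mc V$ reaches in a tree of height $h$. Clearly $\rho_{\mc V\cup\mc W}(h)\le\rho_{\mc V}(h)+\rho_{\mc W}(h)$, and joining two trees under the root $x$ gives
\begin{equation}\label{join}
\rho_{\mc V^{(x,0)}}(h)+\rho_{\mc V^{(x,1)}}(h)\le\rho_{\mc V}(h+1).
\end{equation}

\begin{prop}\label{sc}
Let $s=\SC(\mc C,\mc H)$ be finite and let $r=1+1/s$. If $\rho_{\mc V}(h)<r^h$, then $\LC^{EQ}(\mc V,\mc H)\le h$.
\end{prop}

\begin{proof}
We use induction on $h$. If $h=0$, then $\mc V$ is empty. Suppose now that $\rho_{\mc V}(h+1)<r^{h+1}$, and call $\mc W\subseteq\mc C$ \emph{large} if $\rho_{\mc W}(h)\ge r^h$. By induction, a class which is not large can be learned in $h$ equivalence queries, so we may assume that $\mc V$ is large.

Set $A(x)=j$ whenever $\mc V^{(x,j)}$ is large. By \eqref{join}, the other half $\mc W$ at such an $x$ has $\rho_{\mc W}(h)<r^{h+1}-r^h=r^h/s$. So that half is not large, and $A$ is a well-defined partial function. Moreover, $s$ such halves cannot cover the large class $\mc V$, so $A$ is $s$-consistent. Submit a hypothesis $H$ extending $A$. A large half at $x$ agrees with $H$ at $x$, so no counterexample leaves a large class, and $h$ further queries suffice.
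\end{proof}

\begin{cor}[compare {\cite[Theorem 1]{HLM}}]
If $d=\Ldim(\mc C)$ and $s=\SC(\mc C,\mc H)$ are finite, then $\LC^{EQ}(\mc C,\mc H)\le(2s+2)\,d\ln(2s)+1$.
\end{cor}

\begin{proof}
The Sauer--Shelah lemma for trees \cite{Bha} states that a class of Littlestone dimension $d$ reaches at most $\sum_{i=0}^d\binom hi$ leaves of a tree of height $h$. Hence
\[
\rho_{\mc C}(h)\le(2s)^d\Bigl(1+\frac1{2s}\Bigr)^h
=(2s)^d\Bigl(1-\frac1{2s+2}\Bigr)^h r^h
\le(2s)^d e^{-h/(2s+2)}\,r^h.
\]
So Proposition \ref{sc} applies to the least integer $h>(2s+2)\,d\ln(2s)$.
\end{proof}

\end{document}
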